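# The Price of Semi-Universality in Opportunistic Access to Positively Correlated Channels with Noisy Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel selection among $N$ independent, identical and positively correlated Gilbert–Elliott channels with a common initial distribution is studied. The detector has a known false alarm probability $\epsilon$, and the only feedback is an acknowledgement. The transition probabilities are unknown and may vary with time. A policy is measured by the worst-case ratio of the optimal throughput with a known model to its own, over finite horizons. For the round-robin policy this ratio is exactly $1+(N-1)\epsilon$. A modified policy, which leaves a channel only when the fraction of failures in the current visit exceeds $\sqrt\epsilon$, has ratio at most $1+10\sqrt\epsilon$ for every $N$ and every $\epsilon<1$. The best ratio of any policy is $1+\Theta(\min\{N\epsilon,\sqrt\epsilon\})$, even for time-invariant channels, and the loss of round robin is asymptotically minimal as $N\sqrt\epsilon\to0$.

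## I. Introduction

A user has $N$ independent and statistically identical channels, each moving between a good state 1 and a bad state 0 with transition probabilities $\{p_{ij}\}$. In every slot it senses one channel and transmits if that channel appears good. With probability $\epsilon$, a good channel appears bad. Transmitter and receiver must hop together, so channel selection may use only what both observe: an acknowledgement (ACK) or its absence (NAK).

For $p_{11}\ge p_{01}$, Zhao and Krishnamachari [1] showed that the myopic policy stays after an ACK and moves to the next channel in a circular order after a NAK, provided that

$$\epsilon<\frac{p_{10}p_{01}}{p_{11}p_{00}}.\tag{1}$$

They call this structure *semi-universal*, because it uses no knowledge of the model beyond the sign of the correlation. Under (1), it is optimal for $N=2$ [1] and for every $N$ [2].

Condition (1), however, involves the very parameters that the policy does without. For any fixed $\epsilon>0$, it fails on all sufficiently slow channels. Outside (1), the authors of [1] return to belief updates with a known model, and they point to a tradeoff between the quality of the detector and the complexity of the policy.

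This note asks how much throughput must be given up to *remain* semi-universal when (1) is dropped. For positively correlated channels with a common initial distribution, we show that the relative loss is of order $\min\{N\epsilon,\sqrt\epsilon\}$. Round robin attains the first term. The second is attained by keeping the circular order and changing only the rule for leaving a channel. Both guarantees hold at every horizon and for time-varying transition probabilities. The matching lower bound holds for time-invariant channels, against policies with unlimited memory and randomization.

## II. Problem Formulation

### A. System Model

Fix $N\ge2$ and $0\le\epsilon<1$, and put $q=1-\epsilon$. A *model* consists of a number $\mu_1\in[0,1]$ and a deterministic sequence of transition probabilities with $p_{01}(t)\le p_{11}(t)$. The states $S_1(t),\dots,S_N(t)$ are independent Markov chains. Each is good in slot 1 with probability $\mu_1$ and moves from slot $t$ to slot $t+1$ according to $\{p_{ij}(t)\}$. Write

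$$\lambda_t=p_{11}(t)-p_{01}(t),\qquad \Gamma_t(x)=p_{01}(t)+\lambda_tx,\qquad \mu_{t+1}=\Gamma_t(\mu_t).$$

A model is *stationary* if its transition probabilities are constants in $(0,1)$ and $\mu_1=\mu=p_{01}/(p_{01}+p_{10})$.

In slot $t$ the user senses channel $a(t)$, whose state is abbreviated to $S(t)$. It observes and earns $K(t)=S(t)Z(t)$, where the $Z(t)$ are i.i.d. Bernoulli($q$) and independent of the channels. Thus $K(t)=1$ is an ACK. Miss detections do not affect $K(t)$. A policy chooses $a(t)$ from the earlier observations and an independent random seed.

### B. The Price of Semi-Universality

For a horizon $T$, let

$$G^\pi=\mathbb E_\pi\sum_{t=1}^TS(t).$$

The expected reward is $qG^\pi$, so ratios of $G$ are ratios of throughput. Let $G^*_\epsilon$ be the maximum of $G^\pi$ over all policies in a given model. The maximizer may depend on the entire model. The corresponding value with a perfect detector is $G_0^*$.

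The *price of semi-universality* $\Delta_N(\epsilon)$ is the infimum of all $\delta\ge0$ with the following property: for every $T$, a single policy $\pi$ satisfies

$$G^*_\epsilon\le(1+\delta)G^\pi\quad\text{in every model.}\tag{2}$$

This policy may depend on $N$, $\epsilon$ and $T$. Requiring (2) only in stationary models defines $\Delta^s_N(\epsilon)$, which is at most $\Delta_N(\epsilon)$.

## III. Structure and Optimality of Semi-Universal Policies

Channels are numbered modulo $N$, and both policies below start on channel 1. A *visit* is a maximal run of slots spent on one channel.

- **Round robin (RR):** move to the next channel after every NAK.
- **Patient round robin (PR):** move to the next channel as soon as the fraction of NAKs in the current visit exceeds $\sqrt\epsilon$.

Neither policy uses the model or the horizon, and they coincide when $\epsilon=0$. The stopping rule in PR is the $\alpha$-rate strategy of Berry et al. [3] for static bandits with infinitely many arms, here placed on the circular order of [1].

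**Theorem 1** (*Worst Case of Round Robin*). In every model and for every $T$,

$$G^*_\epsilon\le G^*_0\le\bigl(1+(N-1)\epsilon\bigr)G^{\rm RR}.$$

The supremum of $G^*_\epsilon/G^{\rm RR}$ over stationary models and horizons equals $1+(N-1)\epsilon$.

*Proof:* See Appendix A.

A single false alarm can thus cost a full tour of the channels, and no detector with $\epsilon>0$ protects RR uniformly in $N$. The next theorem removes the dependence on $N$.

**Theorem 2** (*Guarantee of Patient Round Robin*). In every model and for every $T$,

$$G_0^*\le\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\,G^{\rm PR},\tag{3}$$

$$G^*_\epsilon\le5(1+\sqrt\epsilon)\,G^{\rm PR}.\tag{4}$$

Consequently $G^*_\epsilon\le(1+10\sqrt\epsilon)\,G^{\rm PR}$.

*Proof:* See Appendix B.

For example, with $N=100$ and $\epsilon=0.01$, the worst-case ratio is $1.99$ for RR and less than $1.23$ for PR. Inequality (4) shows that PR retains a tenth of the optimal throughput however poor the detector is. This requires a separate argument, since $G_0^*/G_\epsilon^*$ is unbounded over all $N$, $\epsilon$ and models.

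**Theorem 3** (*Price of Semi-Universality*). There is an absolute constant $c>0$ such that, for all $N\ge2$ and $0<\epsilon<1$,

$$c\min\{N\epsilon,\sqrt\epsilon\}\le\Delta_N^s(\epsilon)\le\Delta_N(\epsilon)\le\min\{(N-1)\epsilon,\,10\sqrt\epsilon\}.$$

Moreover, the ratio of either price to $(N-1)\epsilon$ tends to $1$ as $N\sqrt\epsilon\to0$, and to $0$ as $N\sqrt\epsilon\to\infty$.

*Proof:* See Appendix C.

Round robin therefore has a precise range of validity beyond (1). For $N\ll\epsilon^{-1/2}$, no amount of memory or estimation improves its worst-case loss to first order. For $N\gg\epsilon^{-1/2}$, PR has a loss of smaller order.

The intuition for the square root is as follows. Suppose that a run of about $L$ ACKs ends in a NAK. If the channel has turned bad, trying it again wastes one slot in $L$. If channels almost never change, the NAK is a false alarm. This happens with probability about $\epsilon L$, and leaving may forfeit a comparable run. The user cannot tell the two situations apart, and the losses $1/L$ and $\epsilon L$ balance at $L=\epsilon^{-1/2}$.

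The theorem also quantifies one form of the tradeoff raised in [1]. To guarantee (2) with a small $\delta$, RR needs $\epsilon\le\delta/(N-1)$, whereas $\epsilon\le\delta^2/(2+\delta)^2$ suffices for PR. No policy tolerates more than a constant multiple of $\max\{\delta/N,\delta^2\}$.

In a fixed stationary model, one may hope to learn the parameters over a long horizon. When the model varies, the loss persists.

**Corollary 1.** Let $0\le\delta<\Delta^s_N(\epsilon)$. There are $T$ and $c'>0$ such that, for every $k\ge1$ and every policy $\pi$ for the horizon $kT$, some model satisfies $G^*_\epsilon-(1+\delta)G^\pi\ge c'k$.

*Proof:* See Appendix C.

## IV. Conclusion and Discussions

For identical, positively correlated channels with a common initial distribution, we have determined up to absolute constants the cost of not knowing the model, for every $N$ and $\epsilon$. The constants are not optimized, and $c$ is very small. The sharp constant for $N\gg\epsilon^{-1/2}$ remains open. Negatively correlated channels are not treated.

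The closest earlier results concern the myopic policy. Ahmad et al. [4] proved its optimality for positively correlated channels under perfect sensing. Lemma 1 below adapts their coupling and interchange argument. With sensing errors, the journal version [5] of [1] gives performance and approximation bounds. Other conditions for myopic optimality, and index policies, are developed in [6], [7]. Outside (1), these policies are computed from the transition probabilities, as is the constant-factor approximation of Guha, Munagala and Shi [8] for perfect sensing.

Unknown dynamics have been studied through regret, for example in [9], [10]. Those results assume perfect observations and a fixed model, and their constants depend on that model. The bounds here are multiplicative and uniform over models and horizons. To our knowledge, neither such a guarantee beyond (1) nor a lower bound on the price of semi-universality was previously available.

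## Appendix A: Proof of Theorem 1

We first collect some properties of the problem with $\epsilon=0$. Let $V_t(x)$ be its optimal value over slots $t,\dots,T$ when the channels are independently good in slot $t$ with probabilities $x=(x_1,\dots,x_N)$. Let $Q_t(x,a)$ be the value of sensing $a$ first and continuing optimally. Put

$$\ell_{T+1}=0,\qquad \ell_t=1+p_{11}(t)\ell_{t+1}.$$

Thus $\ell_t$ is the expected length, truncated at $T$, of a good run starting in slot $t$.

**Lemma 1.**

(a) If $x_a$ is a largest entry of $x$, then $Q_t(x,a)=V_t(x)$. If it is a smallest entry, then $Q_t(x,a)\ge V_t(x)-1$.

(b) In each coordinate, $V_t$ is nondecreasing and $\ell_t$-Lipschitz.

(c) In a stationary model, suppose that all entries of $x$ are at most $\mu$, that $r$ of them are at least $x_a+\theta$ with $\theta>0$, and that $t+r-1\le T$. Then

$$V_t(x)-Q_t(x,a)\ge r\theta(1-\mu)^r\lambda^T.$$

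*Proof:* Fix a realization of the channels. Let $R_t(i)$ be the reward in slots $t,\dots,T$ of noiseless round robin started at position $i\in\mathbb Z$. The step $i\mapsto i+1-S_i(t)$ is nondecreasing and commutes with a shift by $N$. Hence the final position $F(i)$ satisfies $0\le F(i+1)-F(i)\le N$. Since $R_t(i)=T-t+1-(F(i)-i)$,

$$1-N\le R_t(i+1)-R_t(i)\le1.\tag{5}$$

Let $W_t(x)=\mathbb E R_t(1)$ under the beliefs $x$. This function is affine in each coordinate. Suppressing the time index of $\Gamma$ and $p_{ij}$,

$$W_t(x)=x_1\bigl[1+W_{t+1}(p_{11},\Gamma x_2,\dots,\Gamma x_N)\bigr]+(1-x_1)W_{t+1}(\Gamma x_2,\dots,\Gamma x_N,p_{01}).\tag{6}$$

By (5),

$$W_t(x_2,\dots,x_N,x_1)\le1+W_t(x).\tag{7}$$

Let $D_{t,i}$ be the value of $W_t$ with $(1,0)$ in positions $i,i+1$, minus its value with $(0,1)$ there. It is a function of the other entries. Replacing $(z,y)$ by $(y,z)$ in these positions changes $W_t$ by $(y-z)D_{t,i}$.

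We have $D_{T,1}=1$ and $D_{T,i}=0$ for $i\ge2$. For $t<T$, with $u=(\Gamma x_3,\dots,\Gamma x_N)$, (6) and (7) give

$$D_{t,1}=1+W_{t+1}(p_{11},p_{01},u)-W_{t+1}(p_{11},u,p_{01})\ge\lambda_tD_{t+1,1}.$$

For $i\ge2$, (6) gives

$$D_{t,i}=\lambda_t\bigl[x_1D_{t+1,i}+(1-x_1)D_{t+1,i-1}\bigr],$$

where the two terms are evaluated at the respective lists in (6). Hence all $D_{t,i}$ are nonnegative, and sorting in descending order maximizes $W_t$.

Backward induction now yields $Q_t(x,a)=W_t(x_a,x_{-a}^{\downarrow})$ and $V_t(x)=W_t(x^\downarrow)$, where the arrow denotes descending order. Together with (7), this proves (a).

Part (b) also follows by induction. The slope of $Q_t(x,a)$ lies in $[1,1+\lambda_t\ell_{t+1}]$ in coordinate $a$, and in $[0,\lambda_t\ell_{t+1}]$ in the others.

For (c), note that $\Gamma$ maps $[0,\mu]$ into itself. The two recursions therefore give $D_{t,i}\ge(1-\mu)^{i-1}\lambda^{T-t}$ whenever $x_1,\dots,x_{i-1}\le\mu$ and $t+i-1\le T$. Move $x_a$ from the front to its sorted position by adjacent exchanges. Each of the first $r$ exchanges gains at least $\theta(1-\mu)^r\lambda^T$, and no exchange loses. ∎

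Consider any policy with a noisy detector. Let $\mathcal F_t$ be generated by its seed and by $S(s),Z(s)$ for $s<t$. Given $\mathcal F_t$, the channels are independent, and their beliefs $\omega(t)$ follow the noiseless update. Telescoping gives

$$G_0^*-G^\pi=\sum_{t=1}^T\mathbb E\bigl[V_t(\omega(t))-Q_t(\omega(t),a(t))\bigr].\tag{8}$$

Every term is nonnegative, so $G^*_\epsilon\le G_0^*$.

The position of RR obeys $i_{t+1}=i_t+1-S(t)+S(t)(1-Z(t))$. By (5),

$$R_t(i_t)\le S(t)+R_{t+1}(i_{t+1})+(N-1)S(t)(1-Z(t)).$$

Sum over $t$ and take expectations. Since $\mathbb ER_1(1)=G_0^*$, this proves the upper bound.

For sharpness we use the *needle system*, in which one uniformly chosen channel is always good and all others are always bad. Fix $N$ and $T$, and let $\mu\to0$ and $p_{10}\to0$ in a stationary model. Outside an event of probability $o(\mu)$, no channel changes state and at most one is good. Therefore $G^\pi/(N\mu)$ converges, uniformly in $\pi$, to the value of $\pi$ in the needle system. In particular,

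> any bound (2) that holds in all stationary models also holds in the needle system.

In the needle system, scanning until the first ACK and then staying gives $T-O(1)$ good slots. For $\epsilon>0$, RR alternates between an average of $1/\epsilon$ slots on the needle and $N-1$ slots elsewhere. Letting $T\to\infty$ gives the ratio $1+(N-1)\epsilon$. ∎

## Appendix B: Proof of Theorem 2

Put $\alpha=\sqrt\epsilon$ and $G=G^{\rm PR}$. Let $B(t)$ indicate that $t\ge2$ and $a(t)=a(t-1)$, and let $b_t=\mathbb EB(t)$. Let $\mathcal E_s$ be the event that, for every $k\ge1$, at most $\alpha k$ of $Z(s),\dots,Z(s+k-1)$ are zero.

**Lemma 2.**

(a) $\Pr(\mathcal E_s)\ge1-\alpha$. On $\mathcal E_s$, if PR senses a good channel in slot $s$, it receives an ACK in that slot and remains on the channel as long as the channel stays good.

(b) $\sum_tb_t\le(1+\alpha)G$ and $\mathbb E\sum_{t\ge2}B(t)(1-K(t-1))\le\alpha(1+\alpha)G$.

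*Proof:* The case $\epsilon=0$ of (a) is immediate. Otherwise, the sample means of $1-Z$ form a backward martingale, and Doob's maximal inequality gives $\Pr(\mathcal E_s^c)\le\epsilon/\alpha=\alpha$. The part of the visit before $s$, if any, has NAK fraction at most $\alpha$. On $\mathcal E_s$, so does every stretch of good slots starting at $s$. This proves (a).

In a visit of length $k$, the first $k-1$ slots contain at most $\alpha(k-1)$ NAKs and at least $(1-\alpha)(k-1)$ ACKs. Sum over visits and use $q/(1-\alpha)=1+\alpha$ to obtain (b). ∎

### Proof of (3)

We track pessimistic beliefs $x(t)$, which treat every abandoned channel as bad. Set $x(1)=\omega(1)$, and update unsensed channels by $\Gamma_t$. Give the sensed channel the value $p_{11}(t)$ if it was good and PR stays, and $p_{01}(t)$ otherwise. Then $x(t)$ is $\mathcal F_t$-measurable and $x(t)\le\omega(t)$.

By induction, the entries of channels $a(t)+1,\dots,a(t)+N-1$ are in descending order. The entry of $a(t)$ is largest, unless PR has just stayed after a bad slot, in which case it is smallest.

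Let $Y(t)$ indicate that $S(t)=1$ and PR leaves at the end of slot $t$. Lemma 1(b), the inequality $x(t)\le\omega(t)$ and Lemma 1(a) give

$$\begin{aligned}\mathbb E\bigl[S(t)+V_{t+1}(x(t+1))+Y(t)\lambda_t\ell_{t+1}\mid\mathcal F_t\bigr]&\ge Q_t(x(t),a(t))\\&\ge V_t(x(t))-B(t)(1-K(t-1)),\end{aligned}$$

where the last term is zero for $t=1$. Summing, and using Lemma 2(b) and $\lambda_t\le p_{11}(t)$, we obtain

$$G_0^*\le G+\alpha(1+\alpha)G+\mathbb E\sum_tY(t)p_{11}(t)\ell_{t+1}.\tag{9}$$

Call a maximal run of good slots within one visit a *spell*. For a spell beginning in slot $s$, let $J$ be its length. Let $L$ be the number of consecutive slots, from $s$ up to $T$, in which that channel is good. Then $G=\mathbb E\sum J$, and the last term of (9) equals $\mathbb E\sum(L-J)$, where both sums run over spells.

The event that a spell begins at $s$, together with the value of $L$, is independent of $\mathcal E_s$. On $\mathcal E_s$ we have $J=L$. Hence $G\ge(1-\alpha)\mathbb E\sum L$, and the last term of (9) is at most $\alpha G/(1-\alpha)$. Since $1+\alpha\le1/(1-\alpha)$, inequality (3) follows.

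### Proof of (4)

We bound the rate at which an optimal policy acquires information, show that PR acquires it at a comparable rate, and compare the two through a potential.

*Step 1: the optimal policy.* Let $\xi_n(t)$ be the belief in channel $n$ given the past ACKs and NAKs of an optimal deterministic policy. Since $\mathbb E\xi_n(t)=\mu_t$, we may define

$$A_t=\mathbb E\sum_n(\xi_n(t)-\mu_t)^+=\mathbb E\sum_n(\mu_t-\xi_n(t))^+.$$

Sensing a channel with belief $x$ produces a posterior $\xi'$ with

$$\mathbb E(\mu_t-\xi')^+=\bigl(\mu_t(1-qx)-\epsilon x\bigr)^+\le(\mu_t-x)^++q\mu_t.$$

The transition then multiplies each deviation from the mean by $\lambda_t$. Thus

$$A_1=0,\qquad A_{t+1}\le\lambda_t(A_t+q\mu_t).\tag{10}$$

The probability $g_t^*$ that this policy senses a good channel in slot $t$ satisfies

$$g_t^*\le\min\{v_t,\ \mu_t+A_t\},\qquad v_t:=\min\{1,N\mu_t\}.\tag{11}$$

*Step 2: channels confirmed by PR.* Let $I_n(t)$ indicate that channel $n$ gave PR an ACK in some slot $s<t$ and was good throughout $s,\dots,t$. Put

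$$U_n(t)=S_n(t)-I_n(t),\qquad C_t=\mathbb E\sum_nI_n(t),\qquad \eta_t=\mathbb EU_{a(t)}(t).$$

Then

$$C_1=0,\qquad C_{t+1}=p_{11}(t)(C_t+q\eta_t).\tag{12}$$

Let $\mathcal G_t$ be generated by $K(s)$ for $s<t$ and all $I_n(s)$ for $s\le t$. We claim that

$$e_n(t):=\mu_t-\mathbb E[U_n(t)\mid\mathcal G_t]\ge0.$$

Each observation in this filtration concerns a single channel, so the channels remain conditionally independent. If $I_n(t)=1$, or if channel $n$ gives an ACK in slot $t$, then $U_n(t+1)=0$. Otherwise $I_n(t+1)=0$ carries no information. The belief in channel $n$, which is at most $\mu_t$ by induction, is then unchanged or lowered by a NAK before being mapped by $\Gamma_t$. This proves the claim. Note also that $\mathbb E\sum_ne_n(t)=C_t$.

For $s<t$, consider the event that $U_{a(s)}(s)=1$, that $\mathcal E_s$ holds, and that channel $a(s)$ stays good through slot $t$. On this event $a(t)=a(s)$, and $s$ is the first ACK of that channel's current good run. These events are therefore disjoint, and by (12),

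$$\mathbb EI_{a(t)}(t)\ge(1-\alpha)\sum_{s<t}\eta_s\prod_{k=s}^{t-1}p_{11}(k)=\frac{C_t}{1+\alpha}.$$

We also have $\eta_t=\mu_t-\mathbb Ee_{a(t)}(t)\ge\mu_t-C_t$ and $\eta_t\ge0$. Since $\mathbb ES(t)=\mathbb EI_{a(t)}(t)+\eta_t$,

$$\max\{C_t,\mu_t\}\le(1+\alpha)\,\mathbb ES(t).\tag{13}$$

*Step 3: the circular order.* Put $a(0)=N$ and $w_n(t)=((a(t)-n)\bmod N)/N$. Then

$$w_n(t)-w_n(t-1)=(1-B(t))\bigl(1/N-\mathbf 1\{n=a(t)\}\bigr).$$

Define the nonnegative quantities

$$\Psi_t=\mathbb E\sum_nw_n(t-1)e_n(t),\qquad \Psi'_t=\mathbb E\sum_nw_n(t)e_n(t).$$

Both $B(t)$ and $a(t)$ are $\mathcal G_t$-measurable, so

$$\Psi'_t-\Psi_t\le C_t/N-\mu_t(1-b_t)+\eta_t.\tag{14}$$

The sensed channel has weight $w_{a(t)}(t)=0$. For any other channel, conditionally on all states and observations through slot $t$, the mean of $\mu_{t+1}-U_n(t+1)$ is $\lambda_t(\mu_t-U_n(t))+p_{01}(t)I_n(t)$. Hence

$$\Psi_{t+1}\le\lambda_t\Psi'_t+p_{01}(t)C_t.\tag{15}$$

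Let $X_t=C_t-q\Psi_t$, so that $X_1=0$ and $X_t\le C_t$. Combining (12), (15) and (14) gives

$$X_{t+1}\ge\lambda_t(C_t+q\eta_t-q\Psi'_t)\ge\lambda_t\bigl(X_t+q[\mu_t(1-b_t)-C_t/N]\bigr).\tag{16}$$

*Step 4: comparison.* Put $\bar\mu_t=\max\{\mu_t,1/N\}$. Then $\bar\mu_{t+1}\ge\lambda_t\bar\mu_t$ and $\mu_t/\bar\mu_t=v_t$. Define

$$\Phi_t=\frac{(A_t-2X_t)^+}{q\bar\mu_t},\qquad k_t=2(b_t+C_t).$$

By (10) and (16), $\Phi_1=0$ and $\Phi_{t+1}\le(\Phi_t+k_t-v_t)^+$. Moreover, $A_t\le2C_t+\Phi_t\le k_t+\Phi_t$. Thus (11) yields

$$g_t^*\le\mu_t+\min\{v_t,\Phi_t+k_t\}\le\mu_t+k_t+\Phi_t-\Phi_{t+1}.$$

Summing, and applying (13) and Lemma 2(b), we get

$$G_\epsilon^*\le\sum_t(\mu_t+2b_t+2C_t)\le5(1+\alpha)G.$$

The last assertion of the theorem follows from (3) when $\alpha\le4/5$ and from (4) when $\alpha>4/5$. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

Theorems 1 and 2 give the upper bounds and the limit as $N\sqrt\epsilon\to\infty$. For the lower bounds, suppose that $\pi$ satisfies (2) in every stationary model, and hence in the needle system. In each of these,

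$$G^*_\epsilon-G^\pi\le\delta G^*_\epsilon.\tag{17}$$

In the counting arguments below we condition on the seed, so that $\pi$ is deterministic. We average over the seed before applying (17).

**Lemma 3.** Let $0<\gamma\le1/10$ and $\beta=2^{-17}\gamma^3$. There is $\epsilon_\gamma>0$ such that, for $0<\epsilon\le\epsilon_\gamma$ and all $N\ge2$,

$$\Delta_N^s(\epsilon)\ge(1-7\gamma)\min\{(N-1)\epsilon,\ \gamma^2\beta\sqrt\epsilon\}.$$

*Proof:* We may assume $\delta\le\sqrt\epsilon$. Take

$$T=\lfloor\beta/\sqrt\epsilon\rfloor,\quad m=\min\{N,\lfloor\gamma T\rfloor\},\quad \bar m=\min\{N,T\},\quad r=\lceil\gamma m\rceil,\quad d=m-r.$$

For small $\epsilon$, we have $m\ge2$, $q^T\ge1/2$ and $d\ge(1-2\gamma)(m-1)$. Let $\Sigma$ be the set of integers in $[2\gamma T,T-m]$, so that $|\Sigma|\ge(1-3\gamma)T$.

Number the channels in the order in which $\pi$ first senses them when it receives only NAKs, placing unsensed channels last. Call $j\le m$ *regular* if both of the following hold:

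- On the all-NAK history, channel $j$ is first sensed in slot $j$.
- After $j-1$ NAKs followed only by ACKs, $\pi$ senses channel $j$ in all slots $j,\dots,T$.

For regular $j$ and $\sigma\in\Sigma$, let $h_{j,\sigma}$ be the history with ACKs exactly in slots $j,\dots,\sigma-1$. Call $(j,\sigma)$ *hasty* if, along this history, $\pi$ senses channel $j$ in one of the slots $\sigma+1,\dots,\sigma+d$. Let $H$ be the number of hasty pairs. We show that the needle system calls for many hasty pairs, while a second model allows few.

*The needle system.* If the needle is channel $j$, the policy has at most $(T-j+1)^+$ good slots. Consider its expected shortfall from this number.

If $j\le m$ is not regular, the shortfall is at least $q^T$. This is at least $\epsilon q^Td|\Sigma|$, because $\epsilon T^2\le1$. If $j$ is regular, each non-hasty $\sigma$ costs $d$ slots on the event that the first false alarm occurs in slot $\sigma$. These events are disjoint, and each has probability at least $\epsilon q^T$. The shortfalls therefore sum to at least $\epsilon q^Td\,(m|\Sigma|-H)$.

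Compare this with scanning cyclically until the first ACK and then staying. The expected number of false alarms before that ACK is at most $\epsilon/q\le2\epsilon$, and each costs at most $\bar m$ slots. The shortfalls of this policy sum to at most $2\epsilon\bar m^2$. Since $NG^*_\epsilon\le\bar mT$, (17) gives

$$\epsilon q^Td\,(m|\Sigma|-\mathbb EH)\le\delta\bar mT+2\epsilon\bar m^2.\tag{18}$$

*The second model.* Take the stationary model with $\mu=1/(8m)$ and $\lambda=1-1/(2T)$. Then

$$p_{01}=\frac{\mu}{2T},\qquad p_{10}\ge\frac1{4T},\qquad p_{11}^T\ge\lambda^T\ge\frac12.$$

For a hasty pair, let $t$ be the first slot after $\sigma$ in which $j$ is sensed along $h_{j,\sigma}$. Consider the event on which:

- channel $j$ is good and $Z=1$ in slots $j,\dots,\sigma-1$;
- channel $j$ is bad in slot $\sigma$;
- every other channel sensed before $t$ along $h_{j,\sigma}$ is bad in all slots $1,\dots,T$.

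On this event, $\pi$ follows $h_{j,\sigma}$ until slot $t$. The events for different pairs are thus disjoint. The third condition involves at most $2m$ channels, so each event has probability at least

$$\mu\,p_{11}^T\,p_{10}\,q^T\bigl(1-2m(\mu+Tp_{01})\bigr)\ge\frac1{256mT}.$$

On this event, all entries of $\omega(t)$ are at most $\mu$, and $\omega_j(t)=\mu(1-\lambda^{t-\sigma})$. At least $N-d\ge r$ other channels have not been sensed in slots $j,\dots,t-1$. Their beliefs exceed $\omega_j(t)$ by at least

$$\mu(\lambda^{t-\sigma}-\lambda^{t-j})\ge\mu\lambda^T(1-\lambda)(\sigma-j)\ge\mu\gamma/4.$$

Also $t+r\le\sigma+m\le T$. By Lemma 1(c), sensing $j$ in slot $t$ contributes at least $r(\mu\gamma/4)(1-\mu)^r\lambda^T\ge\gamma^2/128$ to the integrand in (8). Hence

$$\frac{\gamma^2\,\mathbb EH}{2^{15}mT}\le G_0^*-G^\pi\le2\sqrt\epsilon\,T+\delta T\le3\beta.$$

The middle inequality uses (17) and the bound $G_0^*-G_\epsilon^*\le2\sqrt\epsilon\,T$, which follows from (3). We conclude that $\mathbb EH\le\gamma mT$.

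Substituting into (18) gives

$$\delta\ge\epsilon\left[q^T(1-2\gamma)(1-4\gamma)\frac{m(m-1)}{\bar m}-\frac{2\bar m}{T}\right].$$

As $\epsilon\to0$, we have $T\to\infty$ and $q^T\to1$, independently of $N$. If $N\le\gamma T$, then $m=\bar m=N$, and the right side is at least $(1-6\gamma-o(1))(N-1)\epsilon$. Otherwise $m=\lfloor\gamma T\rfloor$ and $\bar m\le T$, and it is at least $(1-6\gamma-o(1))\gamma^2\beta\sqrt\epsilon$. Both error terms are uniform in $N$. ∎

**Lemma 4.** For each $\epsilon_0>0$, the price $\Delta^s_N(\epsilon)$ is bounded below by a positive constant on $N\ge2$, $\epsilon_0\le\epsilon<1$.

*Proof:* Let $h=\lceil1/q\rceil$ and $T=256h$. Then $qT\le512$ and $\epsilon^{-T}\le e^{512/\epsilon_0}$.

Call a slot a *departure* if there has been an ACK, all ACKs so far came from one channel, and a different channel is now sensed. Let $\mathcal D$ be the number of departures.

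In the needle system, staying after the first ACK would gain $\mathcal D$ good slots. If a policy senses channel $j$ exactly $n_j$ times on the all-NAK history, its value with the needle at $j$ is at most $n_j+qn_jT$. Hence $G_\epsilon^*\le513T/N$, and (17) gives $\mathbb E\mathcal D\le513\,\delta T/N$.

Now take the stationary model with $\mu=1/2$ and $\lambda=1-1/(6h)$. A history with $k\ge1$ ACKs, all from one channel, has probability at most $q^k$ in this model. In the needle system it has probability at least $q^k\epsilon^T/N$. Therefore $\mathbb E\mathcal D\le513\,\delta\epsilon^{-T}T$ in this model.

The probability that a second channel ever gives an ACK is at most $q\,\mathbb E\mathcal D$. So the expected number of slots after the first ACK that are spent away from its channel is at most

$$(1+qT)\,\mathbb E\mathcal D\le\kappa\delta T,\qquad \kappa=513^2e^{512/\epsilon_0}.$$

The expected number of good slots up to and including the first ACK is at most $1/q\le h$. After that ACK, its channel is good in an expected number of slots at most $T/2+1/(2(1-\lambda))=T/2+3h$. Thus

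$$G^\pi\le T\left(\tfrac12+\tfrac1{64}+\kappa\delta\right).$$

For comparison, divide time into blocks of $2h$ slots, and sense channel 1 in the first half of each block. In the second half, stay if the first half produced an ACK, and sense channel 2 otherwise. An ACK occurs in the first half with probability at least $\frac12\lambda^h(1-\epsilon^h)\ge\lambda^h/4$. Given such an ACK, channel 1 is good in each slot of the second half with probability at least $(1+\lambda^{2h})/2$. Given none, channel 2 is good with probability $1/2$. Since $\lambda^{3h}\ge1/2$,

$$G_\epsilon^*\ge T\left(\tfrac12+\tfrac1{32}\right).$$

By (17), $\delta\ge1/(64(1+\kappa))$. ∎

Lemma 3 with $\gamma=1/10$, and Lemma 4 with $\epsilon_0=\epsilon_{1/10}$, give the constant $c$. For fixed $\gamma$, the minimum in Lemma 3 equals $(N-1)\epsilon$ once $N\sqrt\epsilon$ is small enough. Letting $\gamma\to0$ gives the limit as $N\sqrt\epsilon\to0$. This proves Theorem 3. ∎

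*Proof of Corollary 1:* Choose $T$ for which no policy satisfies (2) in all stationary models. Randomized $T$-slot policies form a compact simplex, so finitely many stationary models already exclude all of them. By the minimax theorem, some distribution on these models satisfies

$$\mathbb E\bigl[G_\epsilon^*-(1+\delta)G^\pi\bigr]\ge c'>0$$

for every $T$-slot policy $\pi$.

Draw a model independently from this distribution for each of $k$ blocks of $T$ slots. Join consecutive blocks by a transition with $p_{01}=p_{11}$ equal to the stationary probability of the next block. Within each block, any policy acts as a randomized $T$-slot policy whose seed is independent of that block's model and channel states. The expectation of $G^*_\epsilon-(1+\delta)G^\pi$ over the whole horizon is therefore at least $c'k$. Some realization of the blocks attains this value or more. ∎

## References

[1] Q. Zhao and B. Krishnamachari, "Structure and optimality of the myopic policy in opportunistic access with noisy observations," arXiv:0802.1379, 2008.

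[2] K. Wang, L. Chen, Q. Liu, and K. Al Agha, "On optimality of myopic sensing policy with imperfect sensing in multi-channel opportunistic access," arXiv:1202.0477, 2012.

[3] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp, "Bandit problems with infinitely many arms," *Ann. Statist.*, vol. 25, no. 5, pp. 2103–2116, 1997.

[4] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, no. 9, 2009.

[5] K. Liu, Q. Zhao, and B. Krishnamachari, "Dynamic multichannel access with imperfect channel state detection," *IEEE Trans. Signal Process.*, vol. 58, no. 5, 2010.

[6] K. Wang, L. Chen, Q. Liu, and K. Al Agha, "On optimality of myopic policy for restless multi-armed bandit problem with non i.i.d. arms and imperfect detection," arXiv:1205.5375, 2012.

[7] K. Liu, R. Weber, and C. Zhang, "Low-complexity algorithm for restless bandits with imperfect observations," arXiv:2108.03812.

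[8] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, no. 1, 2010.

[9] W. Dai, Y. Gai, B. Krishnamachari, and Q. Zhao, "The non-Bayesian restless multi-armed bandit: A case of near-logarithmic strict regret," arXiv:1109.1533, 2011.

[10] O. Barak, T. Gafni, S. Ginzach, and K. Cohen, "Learning the myopic policy in restless bandits with unknown Markovian dynamics," arXiv:2612.03635, 2026.
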